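# THE RIEMANNIAN BARZILAI-BORWEIN METHOD FOR THE MATRIX GEOMETRIC MEAN: UNIFORM GLOBAL BOUNDS, MONOTONICITY AND CYCLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iannazzo and Porcelli observed that the Riemannian Barzilai-Borwein method computes the Karcher mean of positive definite matrices monotonically, with no need for line-search, and suspected a hidden convergence property. We identify such a property and show that it has limits. Let $\kappa$ be the largest relative condition number of two of the $n\times n$ data matrices, and let $\Lambda=1+\log\kappa$. The Hessian of the normalized cost function is unbounded, but the second derivative along the whole of any unit-speed geodesic tangent to the gradient lies in $[1,\Lambda]$. With nonmonotone line-search and fixed standard parameters, the method reaches accuracy $\varepsilon$ in $O(\Lambda\log(n\Lambda/\varepsilon))$ iterations, uniformly over all starting points. Without line-search, from any starting point and from the second step on, it decreases the cost if $\kappa\le46$ and the Riemannian error if $\kappa\le10$. Monotonicity can fail for every $\kappa\ge2122$. For an open set of very ill-conditioned triples of real $2\times2$ matrices, the method without line-search, started at the arithmetic mean with the standard first step, converges to a cycle of period four.

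*Key words.* Riemannian optimization; Barzilai-Borwein algorithm; nonmonotone line-search; Karcher mean; matrix geometric mean.

## 1. Introduction.

The Barzilai-Borwein (BB) method [3] converges without line-search on every strictly convex quadratic [17], but it may cycle on other strongly convex functions [6]. On a Riemannian manifold, the natural counterpart of a quadratic is a sum of squared distances. For positive definite matrices, its minimizer is the matrix geometric mean, or *Karcher mean*.

Iannazzo and Porcelli [11] introduced the Riemannian BB method (RBB) and its version with nonmonotone line-search (RBB-NMLS). In their tests on the Karcher mean, RBB outperformed the other first-order methods and was insensitive to the starting point. The cost and the error appeared to decrease at every step, and the line-search was never needed. They left open whether a strong convergence property is responsible for this.

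The usual analysis is obstructed by the Hessian of the cost function, which grows without bound away from the data. Known guarantees for the Riemannian gradient method therefore depend on a ball or sublevel set containing the iterates ([1, 8, 20]). Even for a start among the data, the diameter of such a set can be of order $\sqrt n\log\kappa$. The analysis of the Richardson iteration in [5] is local, and the rate of the majorization-minimization method in [21] is asymptotic. Recently, Ferri, Loi, Serra-Capizzano and Tento [9] obtained a dimension-independent rate for the additive Richardson iteration. They require a small fixed step and a start in a spectral interval containing the data, and they show that this interval is preserved. Spectral bounds on the iterates also underlie the dimension-free theory of Bures-Wasserstein barycenters [2]. The long steps of RBB need not respect such bounds.

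Our first result needs no information on the location of the iterates. For all data, the cost function is $L$-smooth along every complete geodesic tangent to its gradient, with an explicit $L\le1+\frac12\log\kappa$ (Theorem 3.1). The proof rests on the conservation of angular momentum.

Secondly, we prove the behaviour seen in [11] for moderately spread data, in every dimension and from every starting point. From the second step on, RBB decreases the cost linearly if $\kappa\le46$, and the Riemannian error if $\kappa\le10$ (Theorem 4.1). A finer form of these conditions covers the explicit test problem of [11].

Thirdly, for all data, three steps of RBB take every starting point into a ball around the mean whose radius depends only on $n$ and $\kappa$. The iteration count of RBB-NMLS is then bounded independently of the starting point (Theorem 5.1). To the best of our knowledge, this is the first bound of this kind for a gradient method on this problem. On a Euclidean quadratic, by contrast, scaling the initial error scales all subsequent errors.

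Finally, neither monotonicity nor convergence of RBB holds for all data (Theorem 6.1). Convergence fails on an open set of real $2\times2$ triples, even from the arithmetic mean. Thus the theorem of [17] does not extend to the Karcher mean.

Section 2 fixes the notation, Sections 3–6 contain the four results, and Section 7 lists what remains open. Exact arithmetic is assumed throughout.

## 2. Preliminaries on the Karcher mean and the RBB method.

Let $\mathcal P_n$, $n\ge2$, be the set of Hermitian positive definite matrices with the metric $\langle U,V\rangle_X=\operatorname{trace}(X^{-1}UX^{-1}V)$. We write $|\cdot|$ for the norm of a tangent vector, $\delta$ for the distance, and $\operatorname{Log}_XA=\log(AX^{-1})X$ for the inverse of the exponential map. Given $A_1,\dots,A_m\in\mathcal P_n$ and weights $w_i>0$ with sum one, the Karcher mean $G$ minimizes

$$f(X)=\frac12\sum_iw_i\,\delta^2(X,A_i).$$

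We put $e(X)=f(X)-f(G)$. The gradient of $f$ is

$$g(X)=-\sum_iw_i\operatorname{Log}_XA_i=-\xi(X)X,\qquad \xi(X):=\sum_iw_i\log(A_iX^{-1}),$$

and $\xi(G)=0$. The *gradient geodesic* through $X$ and the cost along it are

$$\Gamma_X(t)=e^{t\xi(X)}X,\qquad \varphi_X(t)=f(\Gamma_X(t)),\qquad t\in\mathbb R.$$

We use two known facts.

(F1) Congruences are isometries, $\delta(\cdot,B)$ is convex along geodesics, and $|\operatorname{Log}_YA-\operatorname{Log}_YB|\le\delta(A,B)$ for all $Y,A,B$; see [4, Ch. 6].

(F2) Let $\psi(x)=x\coth x$, with $\psi(0)=1$. Let $e^{c_1},\dots,e^{c_n}$ be the eigenvalues of $Y^{-1/2}AY^{-1/2}$, and set $x_{ab}=(c_a-c_b)/2$. Represent a tangent vector $Y^{1/2}VY^{1/2}$ by the entries of $V$ in a corresponding orthonormal eigenbasis. Then the Hessian of $\frac12\delta^2(\cdot,A)$ at $Y$ multiplies $V_{ab}$ by $\psi(x_{ab})$; see [18] and [9, Lemma 2].

Since $\psi\ge1$, the function $f$ is $1$-strongly convex along geodesics, so that

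$$\delta^2(X,G)\le2e(X)\le|g(X)|^2.\tag{2.1}$$

The spread of the data is measured by half the Hilbert projective distance,

$$\rho(A,B)=\frac12\log\frac{\lambda_{\max}(A^{-1}B)}{\lambda_{\min}(A^{-1}B)},\qquad \kappa=\max_{i,j}e^{2\rho(A_i,A_j)}.$$

Define

$$r_i=\sum_jw_j\sinh\rho(A_i,A_j),\qquad L=\sum_iw_i\,\psi(\operatorname{arsinh}r_i),\qquad J=\sum_iw_i\sinh\rho(G,A_i).$$

Then $1\le L\le\psi(\frac12\log\kappa)\le1+\frac12\log\kappa$. We shall also need the inequality

$$\rho(G,B)\le\sum_jw_j\,\rho(A_j,B),\qquad B\in\mathcal P_n,\tag{2.2}$$

which is implicit in [13]. To prove it, take $G=I$ and write $a_jB\preceq A_j\preceq b_jB$ with $\log(b_j/a_j)=2\rho(A_j,B)$. The logarithm is operator monotone and $\sum_jw_j\log A_j=0$. Hence the spectrum of $-\log B$ lies between $\sum_jw_j\log a_j$ and $\sum_jw_j\log b_j$, which gives (2.2).

### 2.1. The algorithms.

As in [11, Sec. 5], we use the exponential map and parallel transport. Write $g_k=g(X_k)$, $v_k=|g_k|$, $e_k=e(X_k)$ and $\delta_k=\delta(X_k,G)$. The iteration is $X_{k+1}=\Gamma_{X_k}(\alpha_k)$, and it stops if $X_k=G$. The secant vectors are $s_k=\alpha_k\Gamma_{X_k}'(\alpha_k)$ and $y_k=g_{k+1}+\Gamma_{X_k}'(\alpha_k)$. The BB step-length is therefore

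$$\alpha^{BB}_{k+1}=\frac{\langle s_k,s_k\rangle}{\langle s_k,y_k\rangle}=\frac{\alpha_kv_k^2}{\varphi_{X_k}'(\alpha_k)-\varphi_{X_k}'(0)},\tag{2.3}$$

and $\alpha_0^{BB}>0$ is given.

RBB takes $\alpha_k=\alpha_k^{BB}$. RBB-NMLS has parameters $\sigma,\gamma\in(0,1)$ and an integer $M\ge1$. Following [10], it takes the first $\alpha$ among $\alpha_k^{BB},\sigma\alpha_k^{BB},\sigma^2\alpha_k^{BB},\dots$ such that

$$\varphi_{X_k}(\alpha)\le\max_{0\le j\le\min\{k,M-1\}}f(X_{k-j})-\gamma\alpha v_k^2.\tag{2.4}$$

For equal weights, the cost function of [11] is $2mf$, which only rescales the step-lengths. The algorithm in [11] also clips $\alpha_k^{BB}$ to an interval. By (3.3) below, this has no effect when the interval contains $[1/L,1]$, and we omit it.

## 3. The cost function along gradient geodesics.

The following result is the basis of our convergence analysis.

THEOREM 3.1. *For all data, all $X\in\mathcal P_n$ and all $t\in\mathbb R$,*

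$$|g(X)|^2\le\varphi_X''(t)\le L\,|g(X)|^2.$$

The proof uses three lemmas. For $A\in\mathcal P_n$, define a seminorm on $\mathbb C^{n\times n}$ by

$$\omega_A(\zeta)=\tfrac12\big\|A^{-1/2}\zeta A^{1/2}-(A^{-1/2}\zeta A^{1/2})^*\big\|_F.$$

Every geodesic has the form $e^{t\zeta}Y$, and $\omega_A(\zeta)$ is the size of its angular momentum about $A$. The conservation of this quantity is classical, and is used for instance to derive Calogero-Sutherland systems from geodesic flows [15].

LEMMA 3.2. *Let $\zeta=Y^{1/2}VY^{-1/2}$ with $V$ Hermitian. In the notation of* (F2),

$$\omega_A(\zeta)^2=\sum_{a,b}|V_{ab}|^2\sinh^2x_{ab}\le\sinh^2\rho(A,Y)\,\|V\|_F^2.$$

*Proof.* Let $C=Y^{-1/2}AY^{-1/2}$. The polar decomposition gives $A^{-1/2}Y^{1/2}=UC^{-1/2}$ with $U$ unitary. Thus $A^{-1/2}\zeta A^{1/2}=U(C^{-1/2}VC^{1/2})U^*$. In an eigenbasis of $C$, the skew-Hermitian part of $C^{-1/2}VC^{1/2}$ has entries $-V_{ab}\sinh x_{ab}$. Finally, $|x_{ab}|\le\rho(A,Y)$. □

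LEMMA 3.3. *Let $c(t)=e^{t\zeta}Y$ be a geodesic of speed $v>0$, and let $H(t)$ be the Hessian of $\frac12\delta^2(\cdot,A)$ at $c(t)$. For every $t$,*

$$\langle Hc',c'\rangle\le v^2\,\psi\Big(\operatorname{arsinh}\frac{\omega_A(\zeta)}v\Big)\le v^2+\frac{\omega_A(\zeta)^2}3,\qquad |Hc'-c'|\le\frac{\omega_A(\zeta)}3.$$

*Proof.* Since $c'=\zeta c$, the matrix $V=c^{-1/2}c'c^{-1/2}$ is Hermitian, has norm $v$, and satisfies $\zeta=c^{1/2}Vc^{-1/2}$. Apply Lemma 3.2 at the point $c(t)$. The numbers $p_{ab}=|V_{ab}|^2/v^2$ sum to one, and

$$\sum_{a,b}p_{ab}\sinh^2x_{ab}=\omega_A(\zeta)^2/v^2$$

for every $t$. With $y=\sinh^2x$ we have

$$\psi(x)=\int_0^1\frac{du}{1-u^2\tanh^2x}=1+\int_0^1\frac{u^2y}{1+(1-u^2)y}\,du.$$

Hence $\psi$ is a concave increasing function of $y$, bounded by $1+y/3$. By (F2), $\langle Hc',c'\rangle=v^2\sum p_{ab}\psi(x_{ab})$. Jensen's inequality gives the first claim.

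The minimum of $\cosh u-\frac32u$ is $\frac{\sqrt{13}}2-\frac32\operatorname{arsinh}\frac32>0$. Therefore, for $x>0$,

$$\psi(x)-1=\frac1{\sinh x}\int_0^xu\sinh u\,du\le\frac{\sinh x}3.$$

The second claim follows from $|Hc'-c'|^2=v^2\sum p_{ab}(\psi(x_{ab})-1)^2$. □

LEMMA 3.4. *For all $X,B\in\mathcal P_n$,*

$$\omega_B(\xi(X))\le\delta(X,G)\sum_jw_j\sinh\rho(B,A_j).$$

*Proof.* Since $\xi(G)=0$, we can write $\xi(X)=\xi(X)-\xi(G)=\sum_jw_jA_j^{1/2}V_jA_j^{-1/2}$, where

$$V_j=\log(A_j^{1/2}X^{-1}A_j^{1/2})-\log(A_j^{1/2}G^{-1}A_j^{1/2}).$$

Each $V_j$ is Hermitian, and $\|V_j\|_F=|\operatorname{Log}_{A_j}X-\operatorname{Log}_{A_j}G|\le\delta(X,G)$ by (F1). Apply the triangle inequality for $\omega_B$, and then Lemma 3.2 with $Y=A_j$ and $A=B$. □

*Proof* (of Theorem 3.1). The lower bound is strong convexity. Let $X\ne G$ and $v=|g(X)|$. Lemma 3.4 and (2.1) give $\omega_{A_i}(\xi(X))\le r_iv$. By Lemma 3.3, the second derivative of $\frac12\delta^2(\Gamma_X(t),A_i)$ is at most $v^2\psi(\operatorname{arsinh}r_i)$. Summing with the weights $w_i$ completes the proof. □

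Integrating twice gives, for all $X$ and $\alpha\ge0$,

$$\varphi_X(\alpha)\le f(X)-\alpha\Big(1-\frac{\alpha L}2\Big)|g(X)|^2.\tag{3.1}$$

With (2.1), this yields

$$e(\Gamma_X(\alpha))\le\big(1-\alpha(2-\alpha L)\big)e(X),\qquad 0\le\alpha\le2/L.\tag{3.2}$$

Moreover, by (2.3), $1/\alpha_{k+1}^{BB}$ is an average of $\varphi_{X_k}''/v_k^2$. For both algorithms, therefore,

$$1/L\le\alpha_k^{BB}\le1,\qquad k\ge1.\tag{3.3}$$

REMARK 3.5. Lemmas 3.2 and 3.3 refine, for $\mathcal P_n$, the trigonometric inequality of Zhang and Sra [20, Lemma 6], in which the coefficient depends on a Riemannian distance from the base point. Pointwise Hessian bounds in terms of condition numbers are given in [18, 19]. Lemma 3.4 is what removes the dependence on the current point. The general bound $L\le\psi(\frac12\log\kappa)$ is optimal up to a factor two: for the pair $A_\pm$ of Section 6, the second derivative along a unit-speed gradient geodesic attains $\psi(\frac14\log\kappa)$.

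## 4. Monotone convergence without line-search.

THEOREM 4.1. *Run RBB from any $X_0\in\mathcal P_n$ with any $\alpha_0>0$.*

*(a) If $L<2$, then $e_{k+1}\le(L-1)e_k$ for all $k\ge1$. If $L\le2(1-\gamma)$, then every step with $k\ge1$ passes the test (2.4), whatever $M$ is.*

*(b) If $J<3/2$, then $\delta_{k+1}\le\big(1-\frac{1-2J/3}L\big)\delta_k$ for all $k\ge1$.*

*Both hypotheses in (a) hold when $\kappa\le46$ and $\gamma\le10^{-4}$. The hypothesis in (b) holds when $\kappa\le10$.*

*Proof.* For $\alpha\in[1/L,1]$ we have $\alpha(2-\alpha L)\ge2-L$. Thus (a) follows from (3.1)–(3.3).

For (b), fix $X\ne G$ and put $d=\delta(X,G)$. Let $c(t)=e^{t\zeta}G$ be the geodesic with $c(1)=X$, so that $c'(1)=-\operatorname{Log}_XG$. By Lemma 3.2, $\omega_{A_i}(\zeta)\le d\sinh\rho(G,A_i)$. The vector field $g(c(t))-tc'(t)$ vanishes at $t=0$, and its covariant derivative is $(\operatorname{Hess}f)c'-c'$. Lemma 3.3 then gives

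$$|g(X)+\operatorname{Log}_XG|\le Jd/3.$$

Now let $h(t)=\frac12\delta^2(\Gamma_X(t),G)$. We have $h(0)=d^2/2$ and $h'(0)=\langle g(X),\operatorname{Log}_XG\rangle$. Lemmas 3.3 and 3.4 give $h''\le|g(X)|^2+J^2d^2/3$. Consequently,

$$\delta^2(\Gamma_X(1),G)\le|g(X)+\operatorname{Log}_XG|^2+\frac{J^2d^2}3\le\frac49J^2d^2.$$

By convexity of the distance, $\delta(\Gamma_X(\alpha),G)\le\big(1-\alpha(1-2J/3)\big)d$ for $\alpha\in[0,1]$. Together with (3.3), this proves (b).

Finally, $\psi(\frac12\log46)=\frac{47}{90}\log46<1.9995$. By (2.2), $\kappa\le10$ implies $J\le\sinh(\frac12\log10)<1.43$. □

The proof shows that, under the respective hypotheses, the first step also decreases the cost and the error if $\alpha_0\le1$.

REMARK 4.2. For the three matrices in [11, eq. (6.1)], the relative condition numbers of the pairs $(1,2)$, $(1,3)$, $(2,3)$ are smaller than $34$, $7$ and $52$. The definition of $L$ and (2.2) give $L<1.5$ and $J<1.3$. Hence, from the second step on, RBB at least halves the cost gap and decreases the Riemannian error. This holds for all four initial values tested in [11], including the ill-conditioned one.

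REMARK 4.3. By (3.2), the gradient method with any constant step-length in $(0,2/L)$ converges linearly from every starting point. In particular, the classical iteration $X_{k+1}=\Gamma_{X_k}(1)$ of [16] converges globally when $\kappa\le46$. For arbitrary data and $\gamma\le1/2$, the choice $\alpha_k=\min\{\alpha_k^{BB},2(1-\gamma)/L\}$ gives $e_{k+1}\le(1-2\gamma/L)e_k$ for $k\ge1$, with no evaluation of $f$.

## 5. Bounds that are uniform in the starting point.

We return to arbitrary data and set

$$R=10\,n^{3/2}\log(2n^2\kappa).$$

THEOREM 5.1. *Let $X_0\in\mathcal P_n$ and $\alpha_0^{BB}>0$ be arbitrary.*

*(a) The iterates of RBB satisfy $\delta_k\le(1+2L)R$ for all $k\ge3$.*

*(b) Let $\gamma\le1/4$. The iterates of RBB-NMLS satisfy*

$$e_k\le\Big(1+\frac{\gamma\sigma}L\Big)^{-(k-1)/M}e_0,\qquad k\ge1.$$

*Moreover, for $0<\varepsilon\le1$, they satisfy $\delta_k\le\varepsilon$ whenever*

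$$k\ge3+M\left\lceil\frac{4L}{\gamma\sigma}\log\frac{16LR}{\sigma\varepsilon}\right\rceil.$$

*Each iteration with $k\ge1$ performs at most $1+\log L/\log(1/\sigma)$ step reductions.*

We first normalize the data. Replace $A_i$ by $c_iA_i$, where $c_i=(\det G/\det A_i)^{1/n}$. The trace of the equation $\xi(G)=0$ gives $\sum_iw_i\log c_i=0$. Thus $\xi$, $G$, $\kappa$ and $L$ are unchanged, and $f$ changes by a constant. Now $\det(G^{-1}A_i)=1$, so (2.2) yields

$$\kappa^{-1}G\preceq A_i\preceq\kappa G,\qquad\delta(G,A_i)\le\sqrt n\log\kappa\le R.\tag{5.1}$$

The main point is that a unit step lands near $G$, however far away it begins.

LEMMA 5.2. *For every $X\in\mathcal P_n$, we have $\delta(\Gamma_X(1),G)\le R$.*

*Proof.* After a congruence, $G=I$ and $X=e^{-S}$, where $S=\operatorname{diag}(u_1,\dots,u_n)$ and $u_1\le\dots\le u_n$. Put

$$Z_i=\log(e^{S/2}A_ie^{S/2})-S,\qquad Z=\sum_iw_iZ_i.$$

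Then $\Gamma_X(1)=e^{-S/2}e^{S+Z}e^{-S/2}$, so we have to bound $\delta(e^{S+Z},e^S)$. Operator monotonicity and (5.1) give $\|Z\|_F\le\sqrt n\log\kappa$.

We next bound the entries of $Z$. Let $B=e^S$, $F=(\tau I+B)^{-1}$ and $E=A_i-I$. The integral formula for the logarithm and two applications of the resolvent identity give

$$Z_i=\int_0^\infty FB^{1/2}T(\tau)B^{1/2}F\,d\tau,\qquad T(\tau)=E-E(A_i+\tau B^{-1})^{-1}E.$$

Since $0\preceq(A_i+\tau B^{-1})^{-1}\preceq A_i^{-1}$, we have $I-A_i^{-1}\preceq T(\tau)\preceq A_i-I$. Hence $\|T(\tau)\|_2\le\kappa$. With $\chi(x)=(\sinh x)/x$ and $x_{ab}=|u_a-u_b|/2$, it follows that

$$|Z_{ab}|\le\kappa\int_0^\infty\frac{e^{(u_a+u_b)/2}\,d\tau}{(\tau+e^{u_a})(\tau+e^{u_b})}=\frac\kappa{\chi(x_{ab})}.\tag{5.2}$$

Let $h=2\log(2n^2\kappa)$. Define $\tilde S=\operatorname{diag}(\tilde u_a)$ by shrinking the gaps of $S$:

$$\tilde u_1=u_1,\qquad\tilde u_{a+1}-\tilde u_a=\max\{u_{a+1}-u_a-2h,\,0\}.$$

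Then $\|S-\tilde S\|_F\le2hn^{3/2}$. Each $\tilde x_{ab}=|\tilde u_a-\tilde u_b|/2$ is either zero or at most $x_{ab}-h$.

The function $\chi(x)=\int_0^1\cosh(tx)\,dt$ is log-convex and increasing on $[0,\infty)$, with $\chi(0)=1$. Therefore $\chi(x+h)\ge\chi(x)\chi(h)$ for $x\ge0$. Also, $\chi(h)\ge\cosh(h/2)\ge n^2\kappa$. By (5.2),

$$\sum_{\tilde x_{ab}>0}|Z_{ab}|\,\chi(\tilde x_{ab})\le1.\tag{5.3}$$

Consider $Q(t)=e^{-t\tilde S/2}e^{t(S+Z)/2}$. It satisfies $Q'=\frac12KQ$, where

$$K(t)=S-\tilde S+e^{-t\tilde S/2}Ze^{t\tilde S/2}.$$

The curve $Q^*Q$ in $\mathcal P_n$ starts at $I$ and has speed $\|\frac12(K+K^*)\|_F$. The matrix $\frac12(K+K^*)$ is the sum of $S-\tilde S$ and the matrix with entries $Z_{ab}\cosh(t\tilde x_{ab})$. Separate the entries with $\tilde x_{ab}=0$ from the others and use (5.3). The length of the curve on $[0,1]$ is then at most $\|S-\tilde S\|_F+\|Z\|_F+1$.

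The endpoint of the curve is similar to $e^{-\tilde S}e^{S+Z}$, so this length bounds $\delta(e^{S+Z},e^{\tilde S})$. Hence

$$\delta(e^{S+Z},e^S)\le2\|S-\tilde S\|_F+\|Z\|_F+1\le4hn^{3/2}+\sqrt n\log\kappa+1\le R.\qquad\square$$

LEMMA 5.3. *Let $X\ne G$ and $v=|g(X)|$. Then:*

*(i) $\delta(\Gamma_X(\alpha),G)-R\le(1-\alpha)(\delta(X,G)-R)$ for $0\le\alpha\le1$;*

*(ii) $v\le\delta(X,G)+R$;*

*(iii) $|\varphi_X'(t)-(t-1)v^2|\le2Rv$ for all $t$.*

*Proof.* Part (i) follows from Lemma 5.2 and convexity of the distance. By (F1),

$$|g(Y)+\operatorname{Log}_YW|\le\sum_iw_i\delta(W,A_i)$$

for all $Y$ and $W$. Taking $Y=X$ and $W=G$ gives (ii), by (5.1). For (iii), take $Y=\Gamma_X(t)$ and $W=\Gamma_X(1)$. Then $\operatorname{Log}_YW=(1-t)\Gamma_X'(t)$ and $\delta(W,A_i)\le2R$. Take the inner product with $\Gamma_X'(t)$. □

*Proof* (of Theorem 5.1). For both algorithms, $\alpha_k\le1$ when $k\ge1$. By Lemma 5.3(i), these steps preserve every ball centered at $G$ of radius at least $R$. The same inequality and (2.1) give $\delta_2-R\le\delta_1\le v_1$.

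By (2.3) and Lemma 5.3(iii),

$$1-\alpha_2^{BB}\le\frac1{\alpha_2^{BB}}-1\le\frac{2R}{\alpha_1v_1}.$$

Consequently,

$$\alpha_2=\alpha_2^{BB}\quad\Longrightarrow\quad\delta_3\le R+\frac{2R}{\alpha_1}.\tag{5.4}$$

For RBB we have $\alpha_1\ge1/L$, which proves (a).

Consider RBB-NMLS. By (3.1), every $\alpha\le1/L$ passes the test (2.4). With (3.3), this gives $\sigma/L\le\alpha_k\le1$ for $k\ge1$, and also the bound on the number of reductions.

If $v_2\ge8R$, integrating Lemma 5.3(iii) gives, for $0<\alpha\le1$,

$$\varphi_{X_2}(\alpha)-f(X_2)\le\Big(\frac{\alpha^2}2-\alpha\Big)v_2^2+2R\alpha v_2\le-\frac{\alpha v_2^2}4.$$

In this case $\alpha_2^{BB}$ is accepted and (5.4) applies. Otherwise $\delta_2\le v_2<8R$. In both cases, Lemma 5.3(ii) and (2.1) give

$$\delta_k\le R_1:=8LR/\sigma,\qquad e_k\le2R_1^2,\qquad k\ge3.\tag{5.5}$$

The remaining argument follows the usual pattern for nonmonotone methods, compare [7]. For $k\ge1$, (2.1), (3.1) and the bounds on $\alpha_k$ give

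$$e_{k+1}\le\tfrac12v_k^2+\tfrac12L\alpha_k^2v_k^2\le\frac L\sigma\,\alpha_kv_k^2.$$

Inserting this in (2.4), we obtain

$$e_{k+1}\le q\max_{0\le j\le\min\{k,M-1\}}e_{k-j},\qquad q=\Big(1+\frac{\gamma\sigma}L\Big)^{-1}.$$

Since $e_1\le e_0$, induction proves the first bound in (b). Starting instead from (5.5), induction gives $e_k\le2R_1^2q^j$, and hence $\delta_k\le2R_1q^{j/2}$, for $k\ge3+jM$. The second bound follows from $\log(1/q)\ge\gamma\sigma/(2L)$. □

## 6. Failure of the method without line-search.

In this section the weights are equal. By the *standard first step* we mean

$$\alpha_0=\Big(\sum_iw_i\,\psi(\rho(X_0,A_i))\Big)^{-1}.$$

This is the rule of the Richardson iteration [5], adopted in [11], written in our normalization.

THEOREM 6.1. *(a) For every $\kappa\ge2122$, there are two real $2\times2$ matrices with this value of $\kappa$, and a starting point, for which RBB with $\alpha_0=1/2$ gives $e_3>e_2$ and $\delta_3>\delta_2$.*

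*(b) There is a nonempty open set of triples of real $2\times2$ positive definite matrices for which RBB, started at the arithmetic mean with the standard first step, converges to a cycle of period four that does not contain $G$.*

Write a real matrix in $\mathcal P_2$ as $e^zP$ with $\det P=1$. Dividing the metric and the cost by two does not affect RBB. After this, the space is $\mathbb R\times\mathbb H^2$, where $\mathbb H^2$ has curvature $-1$ and its distance is $\rho$. Multiplying the data by scalars only translates the coordinate $z$, which we always measure from $G$.

For $D>0$, let

$$A_\pm=\begin{bmatrix}\cosh D&\pm\sinh D\\\pm\sinh D&\cosh D\end{bmatrix},\qquad C=\operatorname{diag}(e,e^{-1}).$$

We use the pair $A_+,A_-$ and the triple $A_+,A_-,C$. The reflection of $\mathbb H^2$ in the *axis* $P=\operatorname{diag}(e^t,e^{-t})$ exchanges $A_\pm$ and fixes $C$. Hence the flat plane of diagonal matrices is invariant under RBB. In the coordinates $(z,t)$, the gradient on this plane is $(z,p(t))$, where

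$$p(t)=\beta\,\psi(d)\tanh t+(1-\beta)(t-1),\qquad\cosh d=\cosh D\cosh t.\tag{6.1}$$

Here $d$ is the distance from $P$ to $A_\pm$, with $\beta=1$ for the pair and $\beta=2/3$ for the triple.

LEMMA 6.2. *Fix $D$, and consider diagonal starting points with $z_0\to\infty$, $t_0\to\bar t$ and $\alpha_0\to\bar\alpha\in(0,1)$. Then*

$$(z_2,t_2,\alpha_2)\to(0,\,u-p(u),\,1),\qquad u=\bar t-\bar\alpha\,p(\bar t).$$

*Proof.* We have $z_{k+1}=(1-\alpha_k)z_k$ and $t_{k+1}=t_k-\alpha_kp(t_k)$. With $\Delta$ denoting increments over step $k$,

$$\frac1{\alpha_{k+1}}=1+\frac{\Delta t\,(\Delta p-\Delta t)}{(\Delta z)^2+(\Delta t)^2}.$$

The numbers $t_0,t_1,t_2$ stay bounded. Hence $\alpha_1=1+O(z_0^{-2})$ and $z_2\to0$. Since $z_1\to\infty$, we also get $\alpha_2\to1$. □

The next two lemmas concern the triple. Regard RBB as a map $\mathcal T(X_k,\alpha_k)=(X_{k+1},\alpha_{k+1})$ on real matrices and positive step-lengths. It is smooth for $X_k\ne G$. On the axis with $z=0$ it is the secant method for $p$.

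Put $\tau=3t/(2D)$ and use $(\tau_k,\tau_{k+1})$ as coordinates for states on the axis. Let $a_*=\sqrt5-2$.

LEMMA 6.3. *For large $D$, the restriction of $\mathcal T$ to the axis has a linearly attracting cycle of period four. Its $\tau$-coordinates tend to $-a_*,1,a_*,-1$ as $D\to\infty$. For each fixed $a\in(0,1)$, any family of states tending to $(-a,1)$ lies in its basin for large $D$.*

*Proof.* For fixed $\tau\ne0$ we have $d=D+|t|-\log2+o(1)$. By (6.1) and its derivative,

$$\frac3{2D}\,p\Big(\frac{2D\tau}3\Big)\longrightarrow\tau+\operatorname{sign}\tau\tag{6.2}$$

in $C^1$ on compact subsets of $\{\tau\ne0\}$. The secant maps therefore converge in $C^1$, on compact sets of pairs with distinct nonzero coordinates, to the secant map $\Phi$ of $\tau+\operatorname{sign}\tau$.

Let $b(a)=(1-a)/(3+a)$. For $0<a<1$, the map $\Phi$ acts as

$$(-a,1)\mapsto(1,b(a))\mapsto(b(a),-1)\mapsto(-1,-b(b(a)))\mapsto(-b(b(a)),1).$$

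The function $b$ maps $(0,1)$ into itself, satisfies $|b'|\le4/9$, and fixes $a_*$. Near $(-a_*,1)$, the second component of $\Phi^4$ is identically one. Thus its derivative at that point has eigenvalues $0$ and $b'(a_*)^2<1$.

In a suitable norm, $\Phi^4$ is a contraction of a small closed ball around $(-a_*,1)$ into its interior. For large $D$ the same holds for the fourth iterate of the actual secant map, whose fixed point tends to $(-a_*,1)$. The $\Phi^4$-orbit of $(-a,1)$ enters the interior of the ball after finitely many steps. Convergence of the maps gives the last assertion. □

LEMMA 6.4. *For large $D$, this cycle is linearly attracting for the full map $\mathcal T$.*

*Proof.* The map $\mathcal T$ commutes with $z\mapsto-z$ and with the reflection in the axis. Along the cycle, its derivative therefore splits into the block treated in Lemma 6.3, a multiplier for $z$, and a multiplier for the direction normal to the axis in $\mathbb H^2$. The multiplier for $z$ is $1-\alpha_k\in[0,1)$.

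Let $\ell=\alpha_k|p(t_k)|$ be the length of a step, and let $H$ be the eigenvalue of $\operatorname{Hess}f(X_k)$ in the normal direction. A unit normal displacement generates a Jacobi field along the step with initial value $1$ and initial derivative $-\alpha_kH$. Thus the normal multiplier is

$$N_k=\cosh\ell-\frac H{|p|}\sinh\ell=e^{-\ell}-\Big(\frac H{|p|}-1\Big)\sinh\ell.\tag{6.3}$$

All the points of the cycle have $|t|$ of order $D$. Put $\eta=e^{-2|t|}$. Let $d_i$ be the distance to the $i$th data point, and let $\theta_i$ be the angle between the direction to it and the direction of the step. Then

$$|p|=\frac13\sum_id_i\cos\theta_i,\qquad H=\frac13\sum_i\big(\sin^2\theta_i+\psi(d_i)\cos^2\theta_i\big).$$

For $A_\pm$ we have $\cos\theta_i=\coth d\tanh|t|=1-2\eta(1+o(1))$ and $\coth d=1+o(\eta)$. Each of these two points contributes

$$\sin^2\theta_i+d\cos\theta_i(\coth d\cos\theta_i-1)=-2(D+|t|)\,\eta\,(1+o(1))$$

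to $3(H-|p|)$. For $C$ we have $\theta_i=0$ and $d_i=|t|-\operatorname{sign}t$, so its contribution is

$$d_i(\coth d_i-1)=2|t|\,e^{2\operatorname{sign}t}\,\eta\,(1+o(1)).$$

Using (6.2), we obtain

$$\frac H{|p|}-1=-2\eta\,(\mu(\tau)+o(1)),\qquad\mu(\tau)=\frac{1+|\tau|\,(2-e^{2\operatorname{sign}\tau})/3}{1+|\tau|}.$$

Since $\ell\to\infty$, (6.3) becomes

$$N_k=e^{-\ell}+(\mu(\tau_k)+o(1))\,e^{\ell-2|t_k|}.$$

Multiply $N_k$ by $e^{|t_k|-|t_{k+1}|}$, which leaves the product over the cycle unchanged.

- For the steps from $\pm1$ to $\pm a_*$ we have $\ell=|t_k|-|t_{k+1}|$, and the modified multiplier tends to $1$.
- For the steps from $\pm a_*$ to $\mp1$ we have $\ell=|t_k|+|t_{k+1}|$, and it tends to $\mu(\pm a_*)$.

The product therefore tends to $\mu(a_*)\mu(-a_*)$. Both factors lie in $(0,1)$; they are approximately $0.47$ and $0.93$. □

*Proof* (of Theorem 6.1). (a) For the pair, $G=I$ and $\kappa=e^{4D}$. If $\kappa\ge2122$, then $\psi(D)>2$. By (6.1), $p(t)=\psi(D)t+O(t^3)$. Apply Lemma 6.2 with $\bar\alpha=1/2$ and a small $\bar t\ne0$. In the limit $z_0\to\infty$ we get $z_2=z_3=0$, a small $t_2\ne0$, and

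$$|t_3|=|t_2-p(t_2)|>|t_2|.$$

On the axis, the cost and the error increase strictly with $|t|$. The claim follows for large finite $z_0$.

(b) Take the data $A_+,A_-,\lambda C$. Their arithmetic mean is

$$X_0=\tfrac13\operatorname{diag}\big(2\cosh D+\lambda e,\ 2\cosh D+\lambda e^{-1}\big).$$

For fixed $D$ and $\lambda\to\infty$, we have $t_0\to1$ and $z_0=\frac23\log\lambda+O(1)$. The standard first step tends to

$$\bar\alpha=\big(\tfrac23\psi(d_1)+\tfrac13\big)^{-1}\in(0,1),\qquad\cosh d_1=\cosh D\cosh1.$$

By Lemma 6.2, $(X_2,\alpha_2)$ tends to the state $\Sigma_D$ on the axis with $t=u-p(u)$ and step-length one. Here $u=1-\frac23\bar\alpha\,\psi(d_1)\tanh1$.

As $D\to\infty$, we have $u\to1-\tanh1>0$. By (6.1) and (6.2), the coordinates of $\Sigma_D$ tend to $(-a,1)$, where $a=\tanh(1-\tanh1)\in(0,1)$.

Fix $D$ so large that Lemmas 6.3 and 6.4 apply. Then $\Sigma_D$ lies in the basin of a linearly attracting cycle of $\mathcal T$. This basin is open, so it contains $(X_2,\alpha_2)$ for large $\lambda$. The cycle does not contain $G$, because $p\ne0$ on it.

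Finally, $\mathcal T$ depends smoothly on the data, and $X_0$ and $\alpha_0$ depend continuously on them. A linearly attracting cycle, and the convergence of a given orbit to it, persist under small perturbations of the map and of the initial state. Hence the conclusion holds on a neighbourhood of $(A_+,A_-,\lambda C)$. □

REMARK 6.5. The limiting cycle in Lemma 6.3 has the proportions of the one-dimensional example of Burdakov, Dai and Huang [6], who designed a function for that purpose. Here the cycle arises for the Karcher cost itself, and Lemma 6.4 shows that it attracts even though negative curvature separates nearby geodesics exponentially.

The proof gives no explicit value of $D$, but exact cycles exist already for the pair with $D=10$. Let $\phi=(1+\sqrt5)/2$. The points $\phi^3a,\,a,\,-\phi^3a,\,-a$ form a secant cycle whenever $p(\phi^3a)=\phi\,p(a)$. The ratio $p(\phi^3a)/p(a)$ tends to $\phi^3$ as $a\to0$ and is less than $1.6$ at $a=1.5$, so such an $a$ exists. The matrices $A_\pm$ then have condition number $e^{20}\approx5\cdot10^8$, well above the value $10^5$ used for the ill-conditioned tests in [11].

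## 7. Conclusions.

The Karcher cost has the hidden property suspected in [11]. Along gradient geodesics it behaves like a uniformly smooth function, with a constant determined by the relative condition numbers of the data. This gives monotone convergence of RBB for moderately spread data. Combined with the localization of the unit step, it gives an iteration bound for RBB-NMLS that holds for all data and does not involve the starting point. The cycles of Section 6 show that some safeguard is needed in general.

We have not determined the exact threshold for monotonicity of the cost: it lies between $\kappa=46$ and $\kappa=2122$, which locates $\log\kappa$ within a factor of about two. The threshold for convergence of RBB is also open. Finally, our results do not explain the good behaviour of RBB on the random ill-conditioned data of [11]. By Theorem 6.1, an explanation has to use more about those data than a general property of the Karcher mean.
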